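\documentclass[onecolumn,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\ones{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}

\title{What Must Be Learned to Price without Discrimination:\\ Convex Training with Privatized Sensitive Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrimination-free premium is one number per policyholder. To learn it from a privatized sensitive attribute with $K$ levels, Zhang, Liu and Shi train $K$ group-specific prices under a noise-corrected loss. The trained model therefore contains all the directly discriminatory prices, and the correction makes the loss nonconvex. We ask whether a different loss could avoid either feature.

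We determine the least number of model outputs that a consistent convex loss needs, for every full-rank finite noise mechanism. It equals $2K-\nu$, where $\nu$ is the largest number of privatized values no two of which can come from the same group. This is $K$ without noise and $2K-1$ under local differential privacy, at every privacy level. For claim indicators we also determine what the trained model must contain. Under a continuity condition it generically determines every discriminatory price, and with $K$ outputs the corrected loss is essentially the only choice. Under local differential privacy, any differentiable convex loss must in addition learn the proxy model that predicts the sensitive attribute from the covariates. The lower bound for convex losses needs no smoothness and persists when a small bias is allowed.
\end{abstract}

{\it Keywords: Insurance pricing; Discrimination-free premium; Local differential privacy; Convex surrogate losses; Elicitation complexity}

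\section{Introduction}\label{sec:1}

Removing a protected characteristic from a pricing model does not remove its influence, because other rating factors can stand in for it. The discrimination-free premium of \citet{LRTW22} deals with this by averaging the expected claims of the $K$ protected groups with fixed weights. \citet{ZLS25} show how a trusted third party (TTP) can learn this premium when it sees the sensitive attribute only through randomized response. The TTP trains one score function per group, under a loss reweighted by the inverse of the noise matrix.

Two features of this method deserve attention. The $K$ score functions are the directly discriminatory prices, so the unfair tariff is built on the way to the fair one. Also, the inverse noise matrix has negative entries, so the loss of a single record is no longer convex. With squared error and an unrestricted model class, the empirical objective can be unbounded below. \citet{ZLS25} argue that group-specific scores should not be regarded as a limitation, but they do not show that such scores are needed.

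This paper asks what any loss must learn in order to deliver the premium. We allow an arbitrary loss on the privatized records, an arbitrary vector of model outputs, and an arbitrary rule for turning those outputs into a price. We require that minimizing the expected loss gives the correct premium. There are three contributions.

First, group-specific prices are unavoidable. If the fitted output depends continuously on the data distribution, it generically determines all $K$ of them. With exactly $K$ outputs and randomized response, the loss must have the form used by \citet{ZLS25}, with one Bregman loss for each group (Theorem \ref{thm:stable}).

Second, and this is the main result, the least number of outputs for a convex loss is exactly
\[
2K-\nu(Q),
\]
where $\nu(Q)$ is a packing number of the zero pattern of the noise mechanism $Q$ (Theorem \ref{thm:convex}). The amount of noise plays no role. Any finite level of local differential privacy raises the requirement from $K$ to $2K-1$. Allowing a small bias does not lower it (Theorem \ref{thm:approx}).

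Third, we identify what the additional outputs contain. Under local differential privacy, the minimizer of any consistent differentiable convex loss generically determines $\bbP(D\mid X)$ (Theorem \ref{thm:proxy}). This is the very inference from covariates to group membership that the premium is designed to exclude. Without privacy, smooth convex training does not have to learn it.

Section \ref{sec:2} discusses earlier work and Section \ref{sec:3} sets up the problem. Section \ref{sec:4} states the results. Section \ref{sec:5} evaluates them for common mechanisms and shows where they stop applying. Section \ref{sec:6} concludes, and the Appendix contains all proofs.

\section{Relation to Existing Literature}\label{sec:2}

The question connects fair insurance pricing, learning from corrupted data, and the theory of loss functions.

\subsection{Fairness in Insurance Pricing}

Averaging group-specific predictions over a fixed distribution of the protected attribute goes back to \citet{PS11} and, in insurance, to \citet{LRTW22}. When the attribute is missing for part of the portfolio, \citet{LRTW24} fit a multi-task network with outputs for the group prices and for the group probabilities. \citet{ZLS25} treat privatized attributes and bound the excess risk of their estimator. These papers propose particular architectures. We know of no earlier result on which outputs every architecture must have.

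\subsection{Learning Under Privacy and Noise Constraints}

Randomized response is due to \citet{W65}. Correcting a loss by the inverse noise matrix is standard for noisy labels \citep{NDRT13,PRMNQ17}, and the harm caused by negative weights is well documented \citep{KNPS17}. For noisy \emph{labels}, convexity can be preserved by a suitable choice of loss and parametrization \citep{NDRT13,RW18}. We show that for a noisy \emph{attribute} no such choice exists unless the model is enlarged.

\subsection{Elicitation Complexity}

The number of outputs needed to obtain a statistic by loss minimization is its elicitation complexity \citep{LPS08,FK21}. Losses for means were characterized by \citet{S71}. Losses for ratios of expectations with a common denominator appear in \citet{G11} and \citet{FK15}, and our upper bound is built from them. \citet{FZ16} show, under smoothness assumptions, that losses for certain vectors of statistics must split into a sum over the components. Theorem \ref{thm:stable}(iii) is of that type, except that the elicited vector is derived rather than assumed.

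For convex losses, the general lower-bound technique is the flats bound of \citet{FFW21}, which extends \citet{RA16}. It says that if $m$ outputs suffice, then each level set of the statistic contains a linear section of codimension at most $m$ through each of its points. We use the argument behind it. On its own, however, it cannot give more than $K$ here, whatever the mechanism, because fixing the $K$ group prices defines such a section.

\citet{J26} recently went beyond this kind of bound for central moments, for identifiable reports and for $C^1$ losses with $C^1$ report maps. Our convex lower bound assumes neither identifiability nor differentiability. Its new ingredients are a lemma on how the flat pieces of an arbitrary convex function fit together (Lemma \ref{lem:slope}), and the observation that noise forces these pieces to continue past the boundary of the statistical model, where they would collide (Lemma \ref{lem:cross}).

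\section{Pricing Framework and Problem Setup}\label{sec:3}

\subsection{Pricing Rules}

Let $X$ be the non-sensitive covariates, $D\in[K]=\{1,\dots,K\}$ the sensitive attribute with $K\ge2$, and $Y\in\{0,1\}$ a claim indicator. General claim amounts are discussed after Theorem \ref{thm:convex}. With an unrestricted model class, expected loss is minimized separately at each covariate value. We therefore fix $x$ and describe the conditional law of $(D,Y)$ by $P=(a_d,b_d)_{d\in[K]}$, where
\[
a_d=\bbP(D=d\mid X=x),\qquad b_d=\bbP(D=d,\,Y=1\mid X=x).
\]
The laws with full support form the set $\Delta=\{P:\ 0<b_d<a_d\text{ for all }d,\ \sum_da_d=1\}$.

\begin{definition}{\bf (Prices)}
The \emph{best-estimate prices} are $\mu_d(P)=b_d/a_d$. Given known reference weights $p_d>0$ that sum to one, the \emph{discrimination-free price} is
\[
h(P)=\sum_{d=1}^Kp_d\,\mu_d(P).
\]
We call $a=(a_1,\dots,a_K)$ the \emph{proxy model}.
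\end{definition}

Throughout, $\cO$ is a nonempty, relatively open, convex subset of $\Delta$ that holds the laws considered possible. It may be arbitrarily small, so our lower bounds do not rely on rare groups or extreme risks.

\subsection{Data Setting with Privatized Sensitive Attributes}

The TTP observes $(X,Y,S)$. Given $(X,Y,D)$, the privatized attribute $S$ is drawn from $Q(\cdot\mid D)$ on a finite set $\cS$. We view $Q$ as a known $|\cS|\times K$ matrix with no zero row. We assume that it has rank $K$, so that $P$ is identified, and we fix a left inverse $H$. Thus $\sum_sH_{ds}Q(s\mid d')=\ones\{d=d'\}$. The conditional law of $(Y,S)$ is
\begin{equation}\label{eq:q}
q_P(1,s)=\sum_dQ(s\mid d)\,b_d,\qquad q_P(0,s)=\sum_dQ(s\mid d)\,(a_d-b_d).
\end{equation}

\begin{definition}{\bf (Packing Number)}
Let $A_s=\{d:Q(s\mid d)>0\}$ be the set of groups that can produce the value $s$. The \emph{packing number} $\nu(Q)$ is the largest number of pairwise disjoint sets among the $A_s$.
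\end{definition}

Clearly $1\le\nu(Q)\le K$. The mechanism satisfies $\epsilon$-local differential privacy (LDP) if $Q(s\mid d)\le e^\epsilon Q(s\mid d')$ for all $s,d,d'$. For $\epsilon<\infty$ this forces $A_s=[K]$ for every $s$, and hence $\nu(Q)=1$.

\subsection{Inference Problem}

\begin{definition}{\bf (Training Scheme)}
A \emph{scheme with $m$ outputs} consists of a set $\cU\subseteq\bbR^m$, a loss $\ell:\cU\times\{0,1\}\times\cS\to\bbR$, and a link $\psi:\cU\to\bbR$, such that the risk
\[
R(u,P)=\sum_{y,s}q_P(y,s)\,\ell(u,y,s)
\]
attains its minimum in $u$ for every $P\in\cO$. The excess risk is $\cE(u,P)=R(u,P)-\min_{u'}R(u',P)$. The scheme is
\begin{itemize}
\item \emph{consistent} if $\psi(u)=h(P)$ whenever $P\in\cO$ and $u$ minimizes $R(\cdot,P)$;
\item \emph{stable} if $\ell$ is continuous in $u$ and a minimizer $u(P)$ can be chosen continuously on $\cO$;
\item \emph{convex} if $\cU$ is convex and each $\ell(\cdot,y,s)$ is convex;
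\item \emph{smooth convex} if, in addition, $\cU$ is open and each $\ell(\cdot,y,s)$ is differentiable.
\end{itemize}
\end{definition}

The link is unrestricted. Convexity is required record by record, since that is what makes the empirical objective convex for every dataset.

A set is \emph{meagre} if it is a countable union of nowhere dense sets. A statement holds for \emph{generic} $P$ if it holds outside a meagre set. By Baire's theorem, generic points are dense.

\begin{definition}{\bf (Disclosure)}
A scheme \emph{discloses} a function $\chi(P)$ if, for generic $P\in\cO$, every $P'\in\cO$ that shares a risk minimizer with $P$ has $\chi(P')=\chi(P)$.
\end{definition}

In that case $\chi(P)$ can be read off the trained model. This concerns population quantities and does not contradict the privacy guarantee for individual records. We ask how many outputs a consistent scheme needs, and what it must disclose.

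\section{Discrimination-free Training with Privatized Attributes}\label{sec:4}

We treat general losses first, then convex losses, and finally convex losses that are only approximately consistent.

\subsection{Training with a General Loss}

The scheme of \citet{ZLS25} is
\begin{equation}\label{eq:ZLS}
\ell(u,y,s)=\sum_{d=1}^KH_{ds}\,L(u_d,y),\qquad\psi(u)=\sum_{d=1}^Kp_du_d .
\end{equation}
For squared error $L$, its excess risk is $\sum_da_d(u_d-\mu_d)^2$. It is therefore consistent and stable, with $K$ outputs. The first theorem shows that little else is possible.

\begin{theorem}\label{thm:stable}
Consider a consistent stable scheme with $m$ outputs.
\begin{enumerate}
\item[(i)] It discloses $(\mu_1,\dots,\mu_K)$.
\item[(ii)] It has $m\ge K$.
\item[(iii)] Suppose that $m=K$, $\cO=\Delta$ and $|\cS|=K$. Then there are strictly convex $C^1$ functions $\varphi_d$ on $(0,1)$ such that, for all $P\in\Delta$,
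\[
\ell(u(P),y,s)=\sum_{d=1}^KH_{ds}\,L_d(\mu_d(P),y),\qquad L_d(t,y)=-\varphi_d(t)-\varphi_d'(t)(y-t).
\]
\end{enumerate}
\end{theorem}

\textbf{Remark 1.} Part (iii) says that, on the outputs that are actually fitted, the loss is \eqref{eq:ZLS} up to parametrization and the choice of a Bregman loss for each group.

\textbf{Remark 2.} If $\cU$, $\cO$ and $\ell$ are definable in an o-minimal structure, for example built from polynomials, exponentials and logarithms, then so is the set where disclosure fails. A meagre definable set has lower dimension \citep{vdD98}. In that case disclosure also holds for Lebesgue-almost every $P$.

\subsection{Training with a Convex Loss}

\textbf{Example.} Let $K=2$, and let randomized response report the true group with probability $\pi\in(1/2,1)$. With squared error, a record with $s=1$ has corrected loss
\[
\frac{\pi(u_1-y)^2-(1-\pi)(u_2-y)^2}{2\pi-1}.
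\]
This is concave and unbounded below in $u_2$. Convexity returns only after averaging over enough records.

\medskip
The next construction keeps the signed weights $H_{ds}$ out of the quadratic part of the loss.

\begin{procedure}{\bf (Block least squares)}\label{proc}

\textit{Step 1: Blocks.} Let $\nu=\nu(Q)$. Choose $s_1,\dots,s_\nu$ with pairwise disjoint sets $A_{s_i}$. Partition $[K]$ into blocks $B_i\supseteq A_{s_i}$, and pick $d_i\in A_{s_i}$.

\textit{Step 2: Loss.} Let $Z_i(y,s)\in\bbR^{2|B_i|-1}$ list the numbers $H_{ds}$ for $d\in B_i\setminus\{d_i\}$ and $yH_{ds}$ for $d\in B_i$. For $u=(u_1,\dots,u_\nu)$ with $u_i\in\bbR^{2|B_i|-1}$, set
\[
\ell(u,y,s)=\sum_{i=1}^\nu\Big(\ones\{s=s_i\}\,|u_i|^2-2\ip{u_i}{Z_i(y,s)}\Big).
\]

\textit{Step 3: Link.} Write $\alpha_d$ and $\beta_d$ for the entries of $u$ paired with $H_{ds}$ and $yH_{ds}$. Define the missing $\alpha_{d_i}$ by $\sum_{d\in B_i}Q(s_i\mid d)\alpha_d=1$. Let $\hat\mu_d$ be $\beta_d/\alpha_d$ clipped to $[0,1]$ if $\alpha_d>0$, and $0$ otherwise. Set $\psi(u)=\sum_dp_d\hat\mu_d$.
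\end{procedure}

\begin{lemma}\label{lem:upper}
Procedure \ref{proc} is a consistent smooth convex scheme with $2K-\nu(Q)$ outputs. There is a constant $c$, independent of $u$ and $P\in\Delta$, such that
\[
|\psi(u)-h(P)|^2\le c\,\big(\min_da_d\big)^{-3}\,\cE(u,P).
\]
\end{lemma}

When the group probabilities are bounded away from zero, integrating over $X$ turns any excess-risk guarantee into a bound on the mean squared pricing error. Our main result is that no convex scheme is smaller.

\begin{theorem}\label{thm:convex}
For every $Q$ and every $\cO$ as in Section \ref{sec:3}, the least number of outputs of a consistent convex scheme is $2K-\nu(Q)$. In particular, it is $2K-1$ under $\epsilon$-LDP for every $\epsilon<\infty$.
\end{theorem}

\begin{theorem}\label{thm:proxy}
Every consistent smooth convex scheme discloses $(\mu_1,\dots,\mu_K)$. If $\nu(Q)=1$, and in particular under $\epsilon$-LDP, it also discloses the proxy model $(a_1,\dots,a_K)$.
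\end{theorem}

\textbf{Remark 1.} The packing number arises as follows. A convex loss with few outputs has the same minimizer along lines of laws. Generically, these lines reweight the groups and leave their prices fixed. Follow such a line until the weights of some set $C$ of groups reach zero. If $C$ contains no $A_s$, then every observable outcome still has positive probability, and the minimizer stays optimal a little further, for negative group weights. But lines with different prices for the groups in $C$ meet where those groups vanish, and convexity would force them to share a minimizer. So every such $C$ contains some $A_s$.

\textbf{Remark 2.} The output counts hold equally for claims in $[0,1]$, and hence for any bounded claims, when consistency is required for all claim distributions. The lower bounds apply because two-point distributions are included. The constructions use only the conditional means of $Y$.

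\textbf{Remark 3.} The lower bounds and disclosure statements use only $p_d\ne0$. They therefore cover contrasts such as $\mu_1-\mu_2$, the conditional treatment effect with a misclassified treatment.

\subsection{Training with an Approximately Consistent Convex Loss}

In practice a scheme is useful when small excess risk guarantees a small pricing error. Once such a guarantee is fixed, a small bias does not save any outputs.

\begin{theorem}\label{thm:approx}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous with $\omega(0)=0$. There is $\eta>0$, depending only on $\omega$, $Q$, $\cO$ and $p$, such that every convex scheme with $0\le\ell\le1$ and
\begin{equation}\label{eq:approx}
|\psi(u)-h(P)|\le\omega\big(\cE(u,P)\big)+\eta\qquad\text{for all }u\in\cU,\ P\in\cO
\end{equation}
has at least $2K-\nu(Q)$ outputs.
\end{theorem}

\textbf{Remark.} If the $a_d$ are bounded away from zero on $\cO$, then Procedure \ref{proc}, restricted to a large ball and rescaled, satisfies \eqref{eq:approx} with $\eta=0$ and $\omega(t)$ a multiple of $\sqrt t$. The proof of the theorem is by compactness and gives no numerical value for $\eta$.

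\section{Illustrations}\label{sec:5}

\subsection{Common Mechanisms}

Table \ref{tab} evaluates the results for several mechanisms of rank $K$. In the third row, $A_s=\{s-1,s,s+1\}\cap[K]$, and two such sets are disjoint exactly when their centres are at least $3$ apart. In the fourth row, $D$ has two components. One has $K_1$ levels and is reported exactly, and the other is randomized.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Mechanism & $\nu(Q)$ & Stable scheme & Convex scheme\\
\midrule
No noise & $K$ & $K$ & $K$\\
Attribute randomly missing & $K$ & $K$ & $K$\\
Ordered bands confused with neighbours & $\lceil K/3\rceil$ & $K$ & $2K-\lceil K/3\rceil$\\
One of two attributes randomized & $K_1$ & $K$ & $2K-K_1$\\
Any $\epsilon$-LDP mechanism & $1$ & $K$ & $2K-1$\\
\bottomrule
\end{tabular}
\caption{Least number of outputs of a consistent scheme.}\label{tab}
\end{table}

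Missing and perturbed attributes thus behave differently. For randomized response, multinomial logistic regression on the $2K$ values of $(Y,S)$ uses $2K-1$ outputs. No consistent convex scheme is smaller than this model of the entire conditional law.

\subsection{Limits of the Results}

\emph{Theorem \ref{thm:proxy} needs the noise.} If $S=D$, the smooth convex loss $(u_s-y)^2$ has minimizer $\mu$, which does not depend on $a$.

\emph{It also needs smoothness.} On the closed convex set $\{(f,v)\in\bbR^{2K}:v_d\ge f_d^2\}$, the linear loss $\sum_dH_{ds}(v_d-2yf_d)$ has minimizer $f_d=\mu_d$, $v_d=\mu_d^2$. This constrained scheme does not disclose $a$. It has $2K$ outputs, in line with Theorem \ref{thm:convex}.

\emph{Disclosure depends on the form of the premium.} For $K=2$, the ratio $\mu_1/\mu_2$ is a function of $\bbP(D=1\mid X)$ and $\bbP(D=1\mid Y=1,X)$. Without noise these can be fitted by least squares, and they determine neither price.

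\emph{The results concern a single objective.} One can first fit $a$ by regressing $H_{dS}$ on $X$, and then regress $Y\sum_dp_dH_{dS}/a_d(X)$ on $X$. This form of inverse probability weighting obtains $h$ with $K$ outputs in total. It learns the proxy model instead of the group prices. By Theorem \ref{thm:stable}, no stable scheme has $(a,h)$ as its minimizer, so the two stages cannot be merged.

\section{Conclusion}\label{sec:6}

A stable loss that yields the discrimination-free premium also yields the discriminatory prices. This justifies the group-specific design of \citet{ZLS25}. The nonconvexity of their loss is equally unavoidable at that model size. Restoring convexity costs exactly $K-\nu(Q)$ further outputs, and under local differential privacy a smooth convex loss spends them on the proxy model.

For supervision, this means that finding group-specific prices or a proxy model inside a trained network is not in itself evidence of discrimination, since correct training can require both. Open problems include an explicit value for the bias in Theorem \ref{thm:approx} and a corresponding theory for multi-stage training.

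\appendix
\section{Proofs}

\subsection{Preliminaries}

We extend $q_P$ and $R(u,P)$ linearly to all $P\in\bbR^{2K}$ by \eqref{eq:q}, and write $a_d(v),b_d(v)$ for the coordinates of a vector $v$. For $\theta\in\bbR^K$, the vector $\theta\cdot P=(\theta_da_d,\theta_db_d)_d$ is called a \emph{reweighting} of $P$. Define the open convex cones
\[
O=\{tP:t>0,\ P\in\cO\},\qquad O^+=\{P:q_P(y,s)>0\text{ for all }y,s\}\supseteq O.
\]
Prices and risk minimizers are invariant under positive scaling. A cone is meagre in $O$ exactly when its intersection with $\cO$ is meagre in $\cO$, by the Kuratowski--Ulam theorem. We may therefore work in $O$.

Call $G:\bbR^{2K}\to(-\infty,\infty]$ \emph{admissible} if it is convex, lower semicontinuous, positively homogeneous, finite on $O$, and
\begin{equation}\label{eq:H}
h\text{ is constant on every segment in $O$ on which $G$ is affine.}\tag{A}
\end{equation}
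Here and below, ``affine'' includes ``finite''.

For a consistent scheme, $G(P)=-\inf_uR(u,P)$ is admissible. Indeed, it is a supremum of linear functions. Suppose that it is affine on a segment in $O$, and let $u$ be a minimizer at the midpoint. Then $G+R(u,\cdot)$ is nonnegative and affine on the segment and zero at the midpoint. It vanishes throughout, so $h=\psi(u)$ on the segment.

Let $G$ be admissible. By homogeneity, $\xi\in\partial G(P)$ means that $G\ge\ip\xi\cdot$ everywhere, with equality at $P$. The contact set $\{G=\ip\xi\cdot\}$ is then a convex cone. We use two elementary facts.

\begin{itemize}
\item[(F1)] If $G$ is affine on a segment with $P\in O$ in its relative interior, and $\xi\in\partial G(P)$, then $G=\ip\xi\cdot$ on the segment.
\item[(F2)] Let $t_1<0<t_2$, $P_n\to P\in O$ and $v_n\to v$. If $G$ is affine on each $P_n+[t_1,t_2]v_n$, then it is affine on $P+[t_1,t_2]v$.
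\end{itemize}
Fact (F1) holds because a nonnegative affine function that vanishes at an interior point of a segment vanishes on it. For (F2), subgradients $\xi_n\in\partial G(P_n)$ are bounded, so they have a limit point $\xi$, and $G\ge\ip\xi\cdot$. By (F1) and lower semicontinuity, $G\le\ip\xi\cdot$ on the limit segment.

For $P\in O$ put
\[
V(P)=\{v:\ G\text{ is affine on }P+[-\delta,\delta]v\text{ for some }\delta>0\}.
\]
By (F1) and the convexity of contact sets, $V(P)$ is a linear subspace, and each contact set through $P$ contains a neighbourhood of $P$ in $P+V(P)$. Also $P\in V(P)$.

We use three results from \citet{R70}. Every extreme point of a closed convex set is a limit of exposed points (Theorem 18.6, due to Straszewicz). The subdifferential of a finite sum of proper convex functions with a common domain is the sum of their subdifferentials (Theorem 23.8). At an interior point of the domain, a subgradient of the restriction to an affine subspace extends to a subgradient of the function (Theorem 23.9).

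\begin{lemma}\label{lem:pole}
Let $G$ be admissible, $P\in O$, $v\in V(P)$ and $C=\{d:a_d(v)=0\}$. Then
\[
\sum_{d\in C}p_d\,\frac{b_d(v)}{a_d(P)}=0.
\]
\end{lemma}

\begin{proof}
The rational function $t\mapsto\sum_dp_d\,b_d(P+tv)/a_d(P+tv)$ is constant near $0$ by \eqref{eq:H}, so it is constant. As $t\to\infty$, the terms with $d\notin C$ stay bounded. The terms with $d\in C$ are affine in $t$, and the displayed sum is their total slope.
\end{proof}

\subsection{A Common Slope for Parallel Slices}

Split the coordinates of $\bbR^{2K}$ into two groups, $P=(w,z)$, and let $V_0(P)=\{v:(0,v)\in V(P)\}$. The next lemma finds many slices $\{w=\text{const}\}$ in which $G$ has the same slope and the same flat directions. It does not use \eqref{eq:H}.

\begin{lemma}\label{lem:slope}
Let $G$ be admissible and let $\cN\subseteq O$ be non-meagre. There are a vector $g$, a subspace $\Lambda$, and a dense subset $W'$ of an open ball $W$ with the following property. For each $w\in W'$ there is a point $P_w=(w,z_w)\in O$ such that
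\begin{enumerate}
\item[(a)] $g$ is a subgradient of $G(w,\cdot)$ at $z_w$;
\item[(b)] some sequence $P_n\in\cN$ satisfies $P_n\to P_w$ and $V_0(P_n)\to\Lambda$, as subspaces of equal dimension.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Uniform flat discs.} For $P\in\cN$, we can split the coordinates as $z=(r,t)$ so that $V_0(P)$ is the graph $\{(J_P\tau,\tau)\}$ of a matrix $J_P$. Either block of coordinates may be empty, in which case the steps that concern it are void. For some integer $N$, we have $\|J_P\|\le N$ and $G$ is affine on the disc
\[
\{P+(0,J_P\tau,\tau):|\tau|\le1/N\}.
\]
There are countably many choices of the splitting and of $N$. So one choice works for a subset $\cN'\subseteq\cN$ that is dense in some nonempty open set $U\subseteq O$.

Call $J$ a \emph{limit matrix} at $P\in U$ if $P_n\to P$ and $J_{P_n}\to J$ for some $P_n\in\cN'$. Every $P\in U$ has one. By (F2) and (F1), $G$ is affine on the corresponding disc centred at $P$.

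\textbf{Step 2: Minimizing over $r$.} Take $(w_0,r_0,t_0)\in\cN'\cap U$ and let $f(r)=G(w_0,r,t_0)$. Since $V_0$ is a graph over $t$ at this point, $f$ is not affine on any nondegenerate segment centred at $r_0$. Hence $(r_0,f(r_0))$ is an extreme point of the epigraph of $f$.

By Straszewicz's theorem, there is an exposed point $(r_1,f(r_1))$ with $(w_0,r_1,t_0)\in U$. The exposing hyperplane is not vertical, because $r_1$ is interior to the domain of $f$. So $r_1$ is the unique minimizer of $f-\ip{\gamma_1}\cdot$ for some $\gamma_1$.

Choose a small closed ball $\mathbb B$ centred at $r_1$. By continuity, there are open balls $W,I,\Gamma$ centred at $w_0,t_0,\gamma_1$ with two properties. First, $W\times\mathbb B\times I\subseteq U$. Second, for $(w,t,\gamma)\in W\times I\times\Gamma$, the function $G(w,\cdot,t)-\ip\gamma\cdot$ is larger on $\partial\mathbb B$ than at $r_1$. By convexity, the global minimum
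\[
M(w,t,\gamma)=\min_r\{G(w,r,t)-\ip\gamma r\}
\]
is then attained in $\mathbb B$. The function $M$ is convex in $(w,t)$ and concave in $\gamma$.

\textbf{Step 3: The slope in $t$ does not depend on $w$.} Let $r\in\mathbb B$ be a minimizer for $(w,t,\gamma)$, and let $J$ be a limit matrix at $(w,r,t)$. For small $\tau$,
\begin{equation}\label{eq:touch}
M(w,t+\tau,\gamma)\le G(w,r+J\tau,t+\tau)-\ip\gamma{r+J\tau}.
\end{equation}
The left side is convex in $\tau$, the right side is affine, and they agree at $\tau=0$. So \eqref{eq:touch} is an equality for small $\tau$. Thus $M$ is locally affine in $t$, and therefore
\[
M(w,t,\gamma)=M(w,t_0,\gamma)+\ip{\phi(w,\gamma)}{t-t_0}\qquad(t\in I)
\]
for some $\phi$ that is continuous in $w$. Fix $\gamma$ and mollify in $w$. The result is a smooth convex function of $(w,t)$ whose Hessian has a zero $tt$ block. Positive semidefiniteness forces the $wt$ block to vanish too. Removing the mollification gives $\phi(w,\gamma)=\phi(\gamma)$.

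\textbf{Step 4: The flat directions do not depend on $w$.} Let $W'$ be a countable dense subset of $W$. Each component of $\phi$ is a difference of concave functions, and concave functions are differentiable almost everywhere. So we can fix $\gamma\in\Gamma$ at which $\phi$ and all the functions $M(w,t_0,\cdot)$, $w\in W'$, are differentiable.

For $w\in W'$, let $r_w\in\mathbb B$ be a minimizer for $(w,t_0,\gamma)$, put $P_w=(w,r_w,t_0)$, and let $J$ be a limit matrix at $P_w$. Equality in \eqref{eq:touch} says that $r_w+J\tau$ is a minimizer for $(w,t_0+\tau,\gamma)$. Its negative is therefore a supergradient of $M(w,t_0+\tau,\cdot)$ at $\gamma$, where that function is differentiable. Hence
\[
-(r_w+J\tau)=\nabla_\gamma M(w,t_0,\gamma)+D\phi(\gamma)^{\top}\tau
\]
for all small $\tau$. So $J=-D\phi(\gamma)^\top$ for every $w\in W'$, and (b) holds with $\Lambda$ the graph of this matrix.

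Finally, let $g=(\gamma,\phi(\gamma))$. For all $r$ and all $t\in I$,
\[
G(w,r,t)\ge\ip\gamma r+M(w,t_0,\gamma)+\ip{\phi(\gamma)}{t-t_0},
\]
with equality at $P_w$. A local subgradient of a convex function is a global one, which gives (a).
\end{proof}

\subsection{Generic Flat Directions}

Throughout this subsection $G$ is admissible. For $C\subseteq[K]$ we write $a_C=(a_d)_{d\in C}$ and $b_C=(b_d)_{d\in C}$.

\begin{lemma}\label{lem:reweight}
For generic $P\in O$, every $v\in V(P)$ is a reweighting of $P$.
\end{lemma}

\begin{proof}
Suppose that $v\in V(P)$ is not a reweighting. After subtracting a multiple of $P\in V(P)$, we have $a_d(v)=0$ and $b_d(v)\ne0$ for some $d$. So the exceptional points are covered by the countably many sets
\[
\cN_{C,N}=\big\{P\in O:\text{ some unit }v\in V(P)\text{ has }\{d:a_d(v)=0\}=C\text{ and }|b_C(v)|\ge1/N\big\}.
\]
Suppose that one of them is non-meagre, and apply Lemma \ref{lem:slope} with $w=a_C$.

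For $P\in\cN_{C,N}$, the vectors of $V_0(P)$ with $a_d(v)\neq0$ for all $d\notin C$ form a nonempty open subset of $V_0(P)$. By Lemma \ref{lem:pole} and linearity,
\[
\sum_{d\in C}p_d\,b_d(v)/a_d(P)=0\qquad\text{for all }v\in V_0(P).
\]
Now pass to the limit in Lemma \ref{lem:slope}(b). The space $\Lambda$ contains a vector with $b_C(v)\ne0$. On the other hand, every $v\in\Lambda$ satisfies $\sum_{d\in C}p_db_d(v)/w_d=0$ for all $w\in W'$. Since $W'$ is dense in a ball, the functions $1/w_d$ are linearly independent on it. So $b_C(v)=0$ for every $v\in\Lambda$, a contradiction.
\end{proof}

Call $P\in O$ a \emph{crossing point} if there are a nonempty proper subset $C\subset[K]$ and a vector $P^\circ$ such that
\begin{itemize}
\item $a_d(P^\circ)=b_d(P^\circ)=0$ for $d\in C$, and $a_d(P^\circ)>0$ for $d\notin C$;
\item $G$ is affine on a segment that has both $P$ and $P^\circ$ in its relative interior.
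\end{itemize}

\begin{lemma}\label{lem:cross}
The crossing points form a meagre set.
\end{lemma}

\begin{proof}
\textbf{Step 1: Uniform segments.} For fixed $C$ and an integer $N$, let $\cN$ be the set of crossing points for which one can take $|P^\circ|\le N$, $a_d(P^\circ)\ge1/N$ for $d\notin C$, and the segment
\[
\{P+t(P^\circ-P):\ -1/N\le t\le1+1/N\}.
\]
These countably many sets cover the crossing points. By (F2), each is closed in $O$. Suppose that $\cN$ is non-meagre, and apply Lemma \ref{lem:slope} with $w=(a_C,b_C)$. Each $P_w$, $w\in W'$, lies in $\cN$ by closedness. It therefore comes with a vector $P_w^\circ$ and a segment. Extend $g$ to a subgradient $\xi_w=(\zeta_w,g)\in\partial G(P_w)$.

\textbf{Step 2: All segments lie in one contact set.} Fix $w'\in W'$. On the segment of any $P_w$, (F1) gives $\ip{\xi_{w'}}\cdot\le G=\ip{\xi_w}\cdot$. The two subgradients have the same $z$-part, and the $w$-part of a point on this segment is $(1-t)w$. Hence
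\[
(1-t)\,\ip{\zeta_{w'}-\zeta_w}{w}\le0\qquad\text{for }-1/N\le t\le1+1/N.
\]
Since $1-t$ takes both signs, the inner product is zero. So the convex cone $F=\{G=\ip{\xi_{w'}}\cdot\}$ contains the segments of all the $P_w$.

\textbf{Step 3: Contradiction.} Let $E$ be the linear span of $F$. Since $F$ meets the open set $O$, some $P\in O$ lies in the relative interior of $F$, and then $E\subseteq V(P)$. The projection of $E$ onto the $w$-coordinates is a subspace that contains $W'$, so it is all of $\bbR^{2|C|}$.

Fix $d\in C$ and choose $v\in E$ with $b_d(v)=1$ and all other $w$-coordinates zero. Adding a large multiple of $P_{w'}^\circ\in E$ leaves these coordinates unchanged and makes $a_{d'}(v)>0$ for all $d'\notin C$. Lemma \ref{lem:pole} now gives $p_d/a_d(P)=0$, which is false.
\end{proof}

\begin{lemma}\label{lem:count}
For generic $P\in O$, the following holds. If $E$ is a linear subspace that contains $P$, and $G$ agrees with a linear function on $E\cap O^+$, then $E$ consists of reweightings of $P$ and $\dim E\le\nu(Q)$.
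\end{lemma}

\begin{proof}
Let $P$ satisfy Lemma \ref{lem:reweight} and not be a crossing point. Since $O^+$ is open, $E\subseteq V(P)$. So $E=\{\theta\cdot P:\theta\in\Theta\}$ for a subspace $\Theta\subseteq\bbR^K$ that contains $(1,\dots,1)$ and has dimension $j=\dim E$. We may assume $j\ge2$.

The polyhedral cone $\Theta\cap[0,\infty)^K$ has dimension $j$ and contains no line. It therefore has at least $j$ facets. For each facet, take $\theta$ in its relative interior and put $C=\{d:\theta_d=0\}$. This set is nonempty because $\theta$ is a boundary point, and proper because $\theta\ne0$.

Each coordinate is a nonzero linear form on $\Theta$ and is nonnegative on the cone. If it vanishes at $\theta$, it vanishes on the facet, so its kernel in $\Theta$ is the span of that facet. Hence distinct facets have disjoint sets $C$.

Suppose that one of these sets $C$ contains no $A_s$. Then every $s$ can be produced by a group with $\theta_d>0$, and \eqref{eq:q} shows that $P^\circ=\theta\cdot P$ lies in $O^+$. The segment from $P$ to $P^\circ$ extends beyond both ends within $E\cap O^+$, where $G$ is linear. This makes $P$ a crossing point, contrary to assumption. So each of at least $j$ disjoint sets contains some $A_s$, and $j\le\nu(Q)$.
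\end{proof}

\subsection{Theorem \ref{thm:stable}}

\begin{proof}
Let $G(P)=-\inf_uR(u,P)$, and extend $u(P)$ to $O$ by scale invariance. Then $-R(u(P),\cdot)$ is a continuous selection of $\partial G(P)$, so $G$ is $C^1$ on $O$ with this gradient. Put
\[
F(P)=\{P'\in O:\nabla G(P')=\nabla G(P)\}=\{P'\in O:G(P')=\ip{\nabla G(P)}{P'}\}.
\]
This set is convex, and it contains every law in $\cO$ that shares a minimizer with $P$.

\textbf{Step 1: A generic $P$ is in the relative interior of $F(P)$.} We begin with the argument of \citet{F51}. For each closed ball $\mathbb B\subseteq O$ with rational centre and radius, the set $\{P\in O:\nabla G(P)\in\nabla G(\mathbb B)\}$ is closed in $O$. Its boundary is therefore nowhere dense. Let $P$ avoid all these boundaries, and suppose that it is not in the relative interior of $F(P)$.

Then there is $\lambda$ with $\ip\lambda{P'-P}\ge0$ on $F(P)$, with strict inequality at some point of $F(P)$. Choose a rational ball $\mathbb B$ that contains this point and on which $\ip\lambda{\cdot-P}\ge c>0$. By the choice of $P$, every point near $P$ has the same gradient as some point of $\mathbb B$.

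Define $\Phi(v)=G(P+v)-\ip{\nabla G(P)}{P+v}\ge0$ and $\rho(v)=\ip\lambda v+|v|^2$. For $\delta>0$, let $v_\delta$ minimize $\Phi+\delta\rho$ over a fixed small closed ball centred at $0$. Comparing with $v=0$ gives
\[
0\le\Phi(v_\delta)\le-\delta\rho(v_\delta).
\]
Any limit point $v$ of $v_\delta$ as $\delta\to0$ has $\Phi(v)=0$ and $\rho(v)\le0$. The first relation gives $P+v\in F(P)$, so $\ip\lambda v\ge0$. The second then gives $v=0$. Thus $v_\delta\to0$ and $\Phi(v_\delta)=o(\delta)$, and $\nabla\Phi(v_\delta)=-\delta(\lambda+2v_\delta)$ for small $\delta$.

For small $\delta$, there is $v_\delta'$ with $P+v'_\delta\in\mathbb B$ and $\nabla\Phi(v'_\delta)=\nabla\Phi(v_\delta)$. Two points with the same gradient have the same tangent plane, so
\[
\Phi(v_\delta')=\Phi(v_\delta)+\ip{\nabla\Phi(v_\delta)}{v'_\delta-v_\delta}\le-c\delta+o(\delta)<0.
\]
This is a contradiction.

It follows that $F(P)\subseteq P+V(P)=V(P)$ for generic $P$. By Lemma \ref{lem:reweight}, $F(P)$ generically consists of positive reweightings of $P$. These have the same best-estimate prices, which proves (i).

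\textbf{Step 2: Every $P\in O$ has $\dim V(P)\ge2K-m$.} Otherwise some subspace of dimension $m+1$ meets $V(P)$ only at $0$. By the Borsuk--Ulam theorem on a small sphere in this subspace, $u(P+v)=u(P-v)$ for some $v\ne0$ in it. This output is optimal at both ends of $P+[-1,1]v$, and hence on the whole segment. So $v\in V(P)$, a contradiction. Lemma \ref{lem:reweight} gives $\dim V(P)\le K$ for generic $P$, which proves (ii).

\textbf{Step 3: The case $m=K$ and $\cO=\Delta$.} For generic $P$, the set $F(P)$ is a closed subset of the connected $K$-dimensional set $\Pi=\{\theta\cdot P:\theta\in(0,\infty)^K\}$. For each $P'\in F(P)$, it contains a neighbourhood of $P'$ in $P'+V(P')$, which has dimension at least $K$ by Step 2. So $F(P)$ is also open in $\Pi$, and $F(P)=\Pi$. By continuity, $\nabla G(\theta\cdot P)=\nabla G(P)$ for all $P\in O$ and all positive $\theta$.

Consequently $\bar\ell_d(\mu,y)=\sum_sQ(s\mid d)\ell(u(P),y,s)$ depends on $P$ only through $\mu=\mu(P)$. Extend it affinely to $y\in[0,1]$. Optimality gives
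\[
\sum_da_d\,\bar\ell_d(\mu,\mu_d)\le\sum_da_d\,\bar\ell_d(\mu',\mu_d)
\]
for all $\mu,\mu'\in(0,1)^K$ and all positive $a$. The inequality therefore holds for each $d$ separately. Define the convex function $\varphi_d(t)=\sup_{\mu'}\{-\bar\ell_d(\mu',t)\}$. Then $-\bar\ell_d(\mu,\cdot)$ is a supporting line of $\varphi_d$ at $\mu_d$, and $G(P)=\sum_da_d\varphi_d(\mu_d)$.

Since $G$ is $C^1$, so is $\varphi_d$. It is strictly convex by \eqref{eq:H}, applied to segments on which only $b_d$ varies. Hence $\bar\ell_d(\mu,y)=L_d(\mu_d,y)$. Inverting the square matrix $Q$ proves (iii).
\end{proof}

\subsection{Lemma \ref{lem:upper}}

\begin{proof}
The loss is a convex quadratic in $\sum_i(2|B_i|-1)=2K-\nu$ variables. Under $P$ we have $\bbE[H_{dS}]=a_d$ and $\bbE[YH_{dS}]=b_d$. Since $A_{s_i}\subseteq B_i$,
\[
\sigma_i:=\bbP(S=s_i)=\sum_{d\in B_i}Q(s_i\mid d)\,a_d>0.
\]
Completing the square gives $\cE(u,P)=\sum_i\sigma_i|u_i-u_i^*|^2$ with $u_i^*=\bbE[Z_i(Y,S)]/\sigma_i$. At $u^*$ we have $\alpha_d^*=a_d/\sigma_i$ and $\beta_d^*=b_d/\sigma_i$ for all $d\in B_i$. For $\alpha^*_{d_i}$ this follows from the last display. Hence $\beta_d^*=\mu_d\alpha_d^*$ and $\psi(u^*)=h(P)$.

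Let $\delta=\min_da_d$, and let $e$ be the largest of the errors $|\alpha_d-\alpha_d^*|$ and $|\beta_d-\beta_d^*|$. Note that $\alpha_d^*\ge\delta$. If $e\le\delta/2$, then
\[
|\hat\mu_d-\mu_d|\le\frac{|\beta_d-\beta_d^*-\mu_d(\alpha_d-\alpha_d^*)|}{\alpha_d}\le\frac{4e}{\delta}.
\]
If $e>\delta/2$, the bound $4e/\delta$ holds because $|\hat\mu_d-\mu_d|\le1$. Finally, $e$ is at most a constant times $|u-u^*|$, and $\sigma_i\ge Q(s_i\mid d_i)\delta$. Together these give the stated inequality.
\end{proof}

\subsection{Theorems \ref{thm:convex} and \ref{thm:proxy}}

\begin{proof}
\textbf{Step 1: A flat subspace.} This step is the argument of \citet{RA16} and \citet{FFW21}, applied on $O^+$ instead of $O$. Consider any convex scheme, a law $P\in\cO$, and a minimizer $u$. Extend the losses by $+\infty$ outside $\cU$. All weights $q_P(y,s)$ are positive, so the sum rule gives subgradients $g_{y,s}$ of $\ell(\cdot,y,s)$ at $u$ with $\sum_{y,s}q_P(y,s)g_{y,s}=0$. The subspace
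\begin{equation}\label{eq:E}
E=\Big\{P'\in\bbR^{2K}:\ \sum_{y,s}q_{P'}(y,s)\,g_{y,s}=0\Big\}
\end{equation}
contains $P$ and has dimension at least $2K-m$. For $P'\in E\cap O^+$, add the subgradient inequalities with the positive weights $q_{P'}(y,s)$. This shows that $u$ minimizes $R(\cdot,P')$. So $G=-R(u,\cdot)$ on $E\cap O^+$.

\textbf{Step 2: Number of outputs.} If the scheme is consistent, then $G$ is admissible. Taking $P$ generic, Lemma \ref{lem:count} gives $2K-m\le\dim E\le\nu(Q)$. Together with Lemma \ref{lem:upper}, this proves Theorem \ref{thm:convex}.

\textbf{Step 3: Disclosure.} For a smooth convex scheme, $g_{y,s}$ is the gradient of $\ell(\cdot,y,s)$ at $u$. By the first-order condition, every $P'\in\cO$ with minimizer $u$ lies in $E$. For generic $P$, Lemma \ref{lem:count} shows that $P'$ is a reweighting of $P$, so $\mu(P')=\mu(P)$. If $\nu(Q)=1$, then $E$ is spanned by $P$. Both laws have total mass one, so $P'=P$. This proves Theorem \ref{thm:proxy}.
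\end{proof}

\subsection{Theorem \ref{thm:approx}}

\begin{proof}
Suppose that no such $\eta$ exists. Then there are convex schemes with $0\le\ell_n\le1$ and fewer than $2K-\nu(Q)$ outputs that satisfy \eqref{eq:approx} with $\eta_n\to0$. Their functions $G_n$ are positively homogeneous and uniformly Lipschitz on $\bbR^{2K}$. Along a subsequence, they converge locally uniformly to a finite, convex, positively homogeneous function $G$.

\textbf{Step 1: $G$ is admissible.} Let $G$ be affine on $[P,P']\subseteq O$. By homogeneity we may assume $P,P'\in\cO$. Let $u_n$ be a minimizer of the $n$th risk at the midpoint. Then
\[
\cE_n(u_n,P)+\cE_n(u_n,P')=G_n(P)+G_n(P')-2G_n\big(\tfrac12(P+P')\big)\longrightarrow0.
\]
Both excess risks are nonnegative, so both tend to zero. By \eqref{eq:approx}, $\psi_n(u_n)$ converges to both $h(P)$ and $h(P')$. This proves \eqref{eq:H}.

\textbf{Step 2: Flat subspaces survive the limit.} Fix any $P\in\cO$. The construction \eqref{eq:E} did not use consistency. It provides subspaces $E_n\ni P$, which we may shrink to dimension exactly $\nu(Q)+1$, and uniformly bounded linear forms $\lambda_n$ with $G_n=\lambda_n$ on $E_n\cap O^+$. Along a further subsequence, $E_n\to E$ and $\lambda_n\to\lambda$.

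Since $O^+$ is open, each point of $E\cap O^+$ is a limit of points of $E_n\cap O^+$. So $G=\lambda$ on $E\cap O^+$, with $P\in E$ and $\dim E=\nu(Q)+1$. As $P$ was arbitrary, this contradicts Lemma \ref{lem:count}.
\end{proof}

\end{document}
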